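# Decentralized Online Learning with Neural Networks by Exchanging Predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study agents that train neural networks on local data streams and exchange no weights, gradients or labels. At each step two neighbors compare their predictions at one input, which may be a local observation or noise, and we penalize the absolute difference. For convex Lipschitz losses, a compact input domain and models smooth in their weights, we show that a finite penalty is exact in two situations. The first is any real-analytic architecture with bounded weights and arbitrary data distributions, provided the compared inputs have a density. The second is any architecture under a cut condition on the distributions, for which we find the sharp threshold. In both, agents with a common architecture and initialization follow the weights of centralized gradient descent on every finite time interval as the step-size shrinks. For smooth losses and locally identifiable models they also match, to leading order, centralized stochastic gradient descent on the pooled samples. For smooth losses, a shared random seed lets them reproduce centralized noisy gradient descent exactly, with high probability, at a cost polynomial in the problem parameters and the penalty. Finally, with independent noise and weight decay, bounded models approach the globally optimal risk to any prescribed accuracy from arbitrary initial weights.

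## I. Introduction

This paper concerns a network of agents, each observing its own stream of labeled examples, who want to predict as well as a single learner that sees every stream. Koppel, Paternain, Richard and Ribeiro [1] treated this problem for functions in a reproducing kernel Hilbert space. Their agents never transmit models. An agent shows an input to a neighbor, and the neighbor answers with its prediction. They chose kernels because they expected non-convexity and consensus constraints to interact badly, and they left open whether neural networks can be trained in this online, decentralized way with global convergence.

Later work is of two kinds. When agents exchange weight vectors, decentralized stochastic gradient descent (SGD) finds stationary points [2], and annealing finds global minima asymptotically [3]. When they exchange predictions, the method is called codistillation or federated distillation [4], and less is known. Bistritz et al. [5] prove convergence to stationary points in a formulation that couples the agents on a reference data set. Taya et al. [6] prove convergence of an idealized iteration in function space, which their neural implementation only approximates. Fang et al. [7] treat distillation as a contraction in function space and obtain a bound with capacity and heterogeneity terms. Comparisons with centralized learning are available for kernel models [8], [9], where heterogeneous data can make repeated distillation deteriorate [8]. Relatedly, a student that shares its teacher's initialization tends to move toward the teacher when distilled on unrelated inputs [10]. This has been proved for one step [10] and analyzed for several through tangent kernels [11]. We know of no result showing that prediction exchange reproduces the centralized training of nonlinear networks on heterogeneous data.

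There are two obstacles. Predictions do not determine weights. Moreover, agreement on the inputs seen by one edge need not say much about the data of a distant agent.

In this work we keep the messages of [1], replace the squared penalty by an absolute value, and let both ends of an edge react to it. We prove the following.

1. For analytic networks with bounded weights, disagreement on any distribution with a density controls disagreement on the whole input domain *linearly*. For networks with $d$ weights, $2d+1$ fixed random inputs also suffice (Theorem 1). A finite penalty is then exact even if the agents' data have disjoint supports.
2. With an exact penalty, a common architecture and a common initialization, the agents' *weights* follow centralized gradient descent over finite horizons, with no identifiability assumption (Theorem 2). With smooth losses and local identifiability, the graph and the penalty disappear from the leading error term (Theorem 3).
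3. With smooth losses and a shared seed, such agents reproduce centralized noisy gradient descent exactly, with high probability. The overhead is polynomial in the horizon, the model size and the penalty (Theorem 4).
4. With noise and weight decay, bounded models approach the globally optimal risk from any initialization, even with different architectures (Theorem 5). This statement is asymptotic and carries no rate.

Several tools are borrowed. Exact absolute-value penalties on differences of parameter vectors appear in convex decentralized optimization [12], [13], and we use weak convexity as in [14]. Obtaining uniform inequalities for analytic families from the Noetherian property follows [15], [16]. The count $2d+1$ is Sontag's [17], who showed that so many generic evaluations distinguish the members of an analytic family; we need a stable form of that fact. The rounding scheme is Wilson's coupler [18], used as in replicable learning [19].

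Section II states the problem and Section III derives the algorithms. Section IV gives the results and Section V two examples. Proofs are in the appendices.

## II. Problem Formulation

### A. Decentralized Stochastic Programming with Neural Networks

Let $(\mathcal V,\mathcal E)$ be a connected undirected graph with $V\ge2$ nodes and maximum degree $\Delta$, and let $n_i$ be the set of neighbors of $i$. Agent $i$ observes examples $(x_i,y_i)$ with law $P_i$. Its inputs lie in a compact set $\mathcal X\subset\mathbb R^p$ and have law $\rho_i$. Put $\bar\rho=\frac1V\sum_i\rho_i$.

Agent $i$ has a real-valued model $f_i(\theta_i,x)$ with weights $\theta_i\in\mathbb R^{d_i}$. We write $\theta$ for the stacked weights and abbreviate $f_i=f_i(\theta_i,\cdot)$. Gradients are taken in the weights. For $\lambda\geq 0$, define
$$L_i(g)=\mathbb E\,\ell_i(g(x_i),y_i),\qquad L=\frac1V\sum_iL_i,\qquad R_i(\theta_i)=L(f_i)+\frac\lambda2\|\theta_i\|^2 .$$
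Thus $R_i$ is the regularized risk of agent $i$'s model on the *pooled* data. The goal is
$$p^*=\inf\Big\{\sum_iR_i(\theta_i):\ f_i=f_j\text{ on }\mathcal X\text{ for all }\{i,j\}\in\mathcal E\Big\}.\tag{1}$$
For a common architecture we write $f$, $R$ and $d$, and then $p^*=V\inf R$.

We compare the agents with three centralized methods. They are gradient descent, SGD on the pooled samples, and noisy gradient descent:
$$u_{i,t+1}=u_{i,t}-\eta\nabla R_i(u_{i,t}),\tag{2}$$
$$v_{t+1}=(1-\eta\lambda)v_t-\frac\eta V\sum_i\ell_i'(f(v_t,x_{i,t}),y_{i,t})\nabla f(v_t,x_{i,t}),\tag{3}$$
$$w_{k+1}=w_k-h_k\nabla R(w_k)+\mathcal N(0,\sigma_k^2I).\tag{4}$$

### B. Comparing Predictions

Each edge $e=\{i,j\}$ has a *probe law* $\nu_e$ on $\mathcal X$, from which it draws the inputs at which predictions are compared. Choosing one of the two agents' current inputs by a coin flip gives $\nu_e=(\rho_i+\rho_j)/2$ and uses only the messages of [1]. The edge may instead use noise, in which case no input leaves an agent.

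Write $\|g\|_\mu=\int|g|\,d\mu$. The disagreement that the network can observe is
$$D(\theta)=\sum_{e=\{i,j\}\in\mathcal E}\|f_i-f_j\|_{\nu_e}.$$
The *transfer constant* $\Gamma\in[0,\infty]$ is the least number such that
$$\frac1V\sum_{i,j\in\mathcal V}\|f_i-f_j\|_{\rho_j}\le\Gamma D(\theta)\quad\text{for all }\theta.\tag{5}$$
The left side compares all pairs of agents on real data.

## III. Algorithm Development

We define the penalty function $\Psi$ and the pooled objective $\Phi$ by
$$\Psi(\theta)=\sum_iL_i(f_i)+cD(\theta),\qquad\Phi(\theta)=\sum_iL(f_i).$$
The agents can estimate subgradients of $\Psi$ locally, while $\Phi$ is the function they would like to descend.

### A. Stochastic Subgradient Method

**Algorithm 1: Exact Prediction Penalty Method.** Fix a penalty $c>0$, a step-size $\eta$ with $\eta\lambda\le\frac12$, and a temperature $\tau\ge0$. At each time $t$:

1. Agent $i$ observes $(x_{i,t},y_{i,t})$.
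2. Each edge $\{i,j\}$ draws one probe $z_{ij,t}=z_{ji,t}$. Its endpoints exchange predictions and form $s_{ij,t}=\operatorname{sgn}\big(f_i(\theta_{i,t},z_{ij,t})-f_j(\theta_{j,t},z_{ij,t})\big)$, with $\operatorname{sgn}0=0$.
3. Agent $i$ draws a standard Gaussian vector $\zeta_{i,t}$ and sets
$$\hat g_{i,t}=\ell_i'(f_i(\theta_{i,t},x_{i,t}),y_{i,t})\nabla f_i(\theta_{i,t},x_{i,t})+c\sum_{j\in n_i}s_{ij,t}\nabla f_i(\theta_{i,t},z_{ij,t}),$$
$$\theta_{i,t+1}=(1-\eta\lambda)\theta_{i,t}-\eta\hat g_{i,t}+\sqrt{2\tau\eta}\,\zeta_{i,t}.\tag{6}$$

**Remark 1.** A squared penalty has zero gradient at consensus, so it cannot hold together agents whose local gradients pull their predictions apart. The absolute value exerts a force that does not fade as the disagreement shrinks. That force is also bounded, which keeps the negative curvature of $\Psi$ bounded.

### B. Shared Gaussian Rounding

Non-convex dynamics can amplify small errors exponentially. Agents with a shared seed can remove such errors without communicating.

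Given $\sigma>0$, let $r$ be $2\sigma$ times the length of a standard Gaussian vector in $\mathbb R^3$. Let $\omega$ be independent and uniform on $[0,1]$, and put
$$Q(a)=r\big(\lfloor a/r+\omega\rfloor-\omega+\tfrac12\big).\tag{7}$$
Then $Q(a)\sim\mathcal N(a,\sigma^2)$, and nearby arguments usually have the same image. Let $Q_k$ apply (7) with $\sigma=\sigma_k$ to each coordinate. Its randomness is shared by all agents, and is independent across coordinates, across stages and of the data and probes.

**Algorithm 2: Rounded Method.** All agents start at $w_0$. In stage $k=0,1,\dots$:

1. From $\theta_{i,0}=w_{i,k}$, run $N_k$ steps of Algorithm 1 on fresh samples, with step-size $\eta_k$, no weight decay and no noise.
2. Set $\tilde g_{i,k}=(w_{i,k}-\theta_{i,N_k})/(N_k\eta_k)$.
3. Set $w_{i,k+1}=Q_k\big((1-h_k\lambda)w_{i,k}-h_k\tilde g_{i,k}\big)$.

## IV. Convergence Analysis

The following assumptions hold throughout.

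**Assumption 1.** Each $f_i(\theta_i,\cdot)$ is bounded and measurable. For every $x\in\mathcal X$, the gradient $\nabla f_i(\cdot,x)$ is $H$-Lipschitz and has norm at most $G$.

**Assumption 2.** Each $\ell_i(\cdot,y)$ is convex and $C$-Lipschitz, and $\mathbb E|\ell_i(0,y_i)|<\infty$. All gradients of losses are computed with the right derivative $\ell_i'$.

**Assumption 3.** Given the past $\mathcal F_t$, the example $(x_{i,t},y_{i,t})$ has law $P_i$ and the probe of edge $e$ has law $\nu_e$. The vectors $\zeta_{i,t}$ are independent of each other, of the past and of these draws.

We call the losses *smooth* if each $\ell_i'(\cdot,y)$ is $\beta$-Lipschitz. We put
$$K=2C+c\Delta,\qquad\Lambda=CH+\beta G^2 .$$

We begin by determining when $\Gamma$ is finite. For $S\subset\mathcal V$ with edge boundary $\partial S$, define the measures
$$m_S=\frac{V-|S|}V\sum_{j\in S}\rho_j+\frac{|S|}V\sum_{j\notin S}\rho_j,\qquad\nu_S=\sum_{e\in\partial S}\nu_e .$$
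Let $\Gamma_{\rm cut}\in[0,\infty]$ be the least number with $m_S\le\Gamma_{\rm cut}\nu_S$ for all $S$.

**Proposition 1.** *For all architectures, $\Gamma\le\Gamma_{\rm cut}$.*

*Proof.* See Appendix A. ∎

For example, suppose all edges use one probe law $\nu$ and $\rho_i\le b\nu$ for all $i$. If $\gamma$ is the algebraic connectivity of the graph, then $|\partial S|\ge\gamma|S|(V-|S|)/V$, so $\Gamma_{\rm cut}\le2b/\gamma$. The labels play no role.

When the probes miss part of the data, $\Gamma_{\rm cut}$ is infinite. Analytic networks do not need such coverage. Call an architecture *analytic with bounded weights* if
$$f_i(\theta_i,x)=F_i(\chi_i(\theta_i),x),$$
where $F_i$ is real analytic on $\mathbb R^{d_i}\times\mathbb R^p$, and $\chi_i:\mathbb R^{d_i}\to\mathbb R^{d_i}$ is bounded with bounded first and second derivatives. The map $\chi_i$ clips the weights and may be the identity on a large ball. This covers networks of any depth built from affine maps, products, tanh, sigmoid, softplus, GELU and softmax. Such models are uniformly bounded on $\mathcal X$ and satisfy Assumption 1.

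**Theorem 1.** *Let all architectures be analytic with bounded weights. Suppose that on each edge $e=\{i,j\}$ one of the following holds:*

*(a) $\nu_e$ has a density;*

*(b) $\nu_e$ is uniform on a fixed list of at least $d_i+d_j+1$ points of $\mathcal X$, chosen outside a certain Lebesgue-null set of lists.*

*Then there is $B<\infty$, depending only on the architectures, $\mathcal X$ and the probe laws, such that*
$$\max_{i,j\in\mathcal V}\ \sup_{x\in\mathcal X}|f_i(\theta_i,x)-f_j(\theta_j,x)|\le B\,D(\theta)\quad\text{for all }\theta.\tag{8}$$
*In particular, $\Gamma\le VB$ for all data distributions on $\mathcal X$.*

*Proof.* See Appendix B. ∎

Compactness alone would bound the left side of (8) by some modulus of continuity of $D$, which would not make any finite penalty exact. The bound (8) stays linear near degenerate weights, where neurons vanish or coincide and the Jacobian loses rank.

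Next we show that a finite $\Gamma$ ties Algorithm 1 to centralized descent.

**Lemma 1 (Stochastic Comparison).** *Let $c\ge C\Gamma$. Then*
$$(c-C\Gamma)D\le\Psi-\Phi\le2cD.\tag{9}$$
*Let $\tau=0$, let $u$ be any $\mathcal F_t$-measurable stacked weight vector, and let $u^+$ be its image under one step of (2). Then*
$$\mathbb E\big[\|\theta_{t+1}-u^+\|^2\,\big|\,\mathcal F_t\big]\le(1+\eta KH)\|\theta_t-u\|^2-\eta(c-C\Gamma)D(\theta_t)+4\eta cD(u)+\eta^2VK^2G^2.\tag{10}$$

*Proof.* See Appendix C. ∎

**Theorem 2.** *Let $c\ge C\Gamma$ and $\tau=0$, and let $u_t$ follow (2) from $u_0=\theta_0$. For $1\le t\le T/\eta$,*
$$\mathbb E\|\theta_t-u_t\|^2+(c-C\Gamma)\,\eta\sum_{k<t}\mathbb ED(\theta_k)\le Te^{KHT}\Big(\eta VK^2G^2+4c\max_{k<t}\mathbb ED(u_k)\Big).\tag{11}$$
*In particular, with a common architecture and initialization,*
$$\frac1V\sum_i\mathbb E\|\theta_{i,t}-u_{i,t}\|^2\le\eta\,Te^{KHT}K^2G^2 .\tag{12}$$

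*Proof.* Apply (10) with $u=u_k$, take expectations and unroll the recursion. Each factor $(1+\eta KH)^{t-1-k}$ lies between $1$ and $e^{KHT}$, which gives (11). With a common architecture and initialization all components of $u_k$ coincide, so $D(u_k)=0$. ∎

The bound (12) controls all the weights, including directions that predictions cannot detect. The weights may travel far from their initial values. The number of weights does not appear, although under Theorem 1 it may affect the admissible $c$. If the penalty must be chosen without knowing the architecture, the threshold $C\Gamma_{\rm cut}$ cannot be lowered.

**Proposition 2.** *Fix the graph, the input laws and the probe laws, and let $c<C\Gamma_{\rm cut}$. There are labels, losses and a common one-parameter model satisfying Assumptions 1 and 2, and a constant $\kappa>0$, with the following property. For $\lambda=\tau=0$, $\theta_0=0$ and all $\eta$ and $t$,*
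$$\sum_i\mathbb E|\theta_{i,t}-u_{i,t}|\ge\kappa\eta t .$$

*Proof.* See Appendix A. ∎

The error in (12) is of order $\sqrt\eta$, like the noise of SGD, but its constant depends on the graph. For locally identifiable models the agents reproduce even the noise of the pooled stream.

**Theorem 3.** *Assume a common architecture, a common deterministic initialization, smooth losses, $c>C\Gamma$ and $\tau=0$. Let $u(s)$ be the gradient flow of $R$ from the initial weights. Suppose that*
$$\Sigma(s)=\int\nabla f(u(s),x)\nabla f(u(s),x)^\top\,d\bar\rho(x)$$
*is nonsingular for almost every $s\in[0,T]$. Let $v_t$ follow (3) from the same weights, using the same examples as the agents. Then, as $\eta\to0$,*
$$\max_i\max_{t\le T/\eta}\mathbb E\|\theta_{i,t}-v_t\|=o(\sqrt\eta).\tag{13}$$
*If in addition the agents' examples are independent given the past, then uniformly in $t\le T/\eta$,*
$$\mathbb E\|\theta_{i,t}-u_{i,t}\|\le CGe^{\Lambda T}\sqrt{T\eta/V}+o(\sqrt\eta).\tag{14}$$

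*Proof.* See Appendix D. ∎

Each agent thus obtains the variance reduction of all $V$ streams while seeing the labels of only one. The factor $e^{KHT}$ in (12) still limits the horizon. Algorithm 2 removes it.

**Theorem 4.** *Assume a common architecture with $d$ weights, smooth losses and $c\ge C\Gamma$. Fix any $h_k,\sigma_k>0$. Run Algorithm 2 with $\eta_k=1/(AN_k^{3/2})$, where $A=1+KH+\beta G^2$. There is a realization $(w_k)$ of the centralized method (4) such that, for every $M\le\infty$,*
$$\mathbb P\big(w_{i,k}\ne w_k\text{ for some }i\text{ and some }k\le M\big)\le VKG\sqrt d\,\sum_{k<M}\frac{h_k}{\sigma_k\sqrt{N_k}} .\tag{15}$$

*Proof.* See Appendix E. ∎

With constant $h$ and $\sigma$, every agent holds exactly the first $M$ centralized iterates, with probability at least $1-\delta$, after a total of
$$M\big\lceil d\,(MVKGh/(\sigma\delta))^2\big\rceil$$
steps. With $N_k=\lceil d\,(2(k+1)^2VKGh_k/(\sigma_k\delta))^2\rceil$, the agreement lasts forever with probability at least $1-\delta$.

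Consequently, any event about the iterates of (4) holds for the agents with probability smaller by at most $\delta$. This applies to escape from saddle points [20], to annealing [21] and to the global convergence of noisy training of mean-field networks [22], each under its own hypotheses.

It remains to treat agents that share no seed, initialization or architecture.

**Theorem 5.** *Suppose that the models are uniformly bounded, that (1) is feasible, and that $\lambda>0$ and $c>C\Gamma$. For every $\varepsilon>0$ there are $\tau>0$ and $\eta_0>0$ such that, for all $\eta\le\eta_0$ and all deterministic initial weights, Algorithm 1 satisfies*
$$\limsup_{t\to\infty}\ \mathbb E\Big[\sum_iR_i(\theta_{i,t})+(c-C\Gamma)D(\theta_t)\Big]\le p^*+\varepsilon .\tag{16}$$
*For a common architecture it follows that $\limsup_t\mathbb ER(\theta_{i,t})\le\min R+\varepsilon$ for every $i$, and that $\limsup_t\mathbb ED(\theta_t)\le\varepsilon/(c-C\Gamma)$.*

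*Proof.* See Appendix F. ∎

The penalty here does not depend on $\varepsilon$, whereas consensus in [1] requires $c\to\infty$.

## V. Examples

### A. Deep Logistic Regression on Disjoint Regions

Let sensors observe pairwise disjoint regions, with an input density on each region and labels $\pm1$. They use the logistic loss, so that $C=1$ and $\beta=1/4$. They have a common tanh network of any depth, with weights $b\tanh(\theta/b)$ taken coordinatewise. Probes are the agents' own inputs, as in [1].

On a path with four or more nodes, $\Gamma_{\rm cut}=\infty$, because the last edge never probes the first region. Theorem 1 nevertheless gives $\Gamma<\infty$, so Theorems 2, 4 and 5 apply for a large enough finite $c$. The same is true if all probes are noise from one small ball.

Here $R$ is analytic, and hence so are $u(s)$ and $\det\Sigma(s)$. The hypothesis on $\Sigma$ in Theorem 3 therefore holds whenever $\Sigma(0)$ is nonsingular.

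### B. Two-Layer Networks of Different Widths

Let
$$f_i(\theta_i,x)=\frac1{m_i}\sum_{k=1}^{m_i}\phi(\sqrt{m_i}\,\theta_{ik},x),$$
where $|\phi|\le1$, $\|\nabla\phi\|\le G$ and $\nabla\phi$ is $H$-Lipschitz in its first argument. Assumption 1 holds with the same $G$ and $H$ at every width. This is the mean-field scaling, in which the neurons $\sqrt{m_i}\,\theta_{ik}$ can move a distance of order one and learn features [23]. The quantity $\|\theta_i-u_i\|^2$ is the mean squared distance between corresponding neurons.

**Corollary 1.** *Let all neurons of all agents be initialized independently from one law. Let the losses be smooth, and let $c\ge C\Gamma_{\rm cut}$, $\tau=0$ and $m=\min_im_i$. Then for $t\le T/\eta$,*
$$\frac1V\sum_i\mathbb E\|\theta_{i,t}-u_{i,t}\|^2\le B_T\,(\eta+m^{-1/2}),$$
*where $B_T$ depends only on $T,C,G,H,\beta$ and $c\Delta$.*

*Proof.* We use the standard propagation of chaos coupling, as in [23]. Let $\bar a_0$ have the initial law, put $\bar f_t=\mathbb E\phi(\bar a_t,\cdot)$, and let
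$$\bar a_{t+1}=(1-\eta\lambda)\bar a_t-\frac\eta V\sum_j\int\ell_j'(\bar f_t(x),y)\nabla\phi(\bar a_t,x)\,dP_j .$$
Start one copy of this process at each initial neuron of agent $i$. The copies are independent. Let $e_t$ be the expected distance between a neuron of $u_{i,t}$ and its copy. For each $x$,
$$\mathbb E|f_i(u_{i,t},x)-\bar f_t(x)|\le Ge_t+m^{-1/2}.$$
Hence $e_{t+1}\le(1+\eta\Lambda)e_t+\eta\beta Gm^{-1/2}$, and so $e_t\le\beta GTe^{\Lambda T}m^{-1/2}$. Since $\bar f_t$ does not depend on $i$,
$$\mathbb ED(u_t)\le V\Delta(1+\beta G^2Te^{\Lambda T})m^{-1/2}.$$
Now apply Proposition 1 and (11). ∎

## VI. Conclusion

The prediction exchange that [1] used for kernels also suffices for neural networks once its penalty is made exact. For analytic networks with bounded weights, a finite penalty is exact with no overlap between the agents' data. Under the conditions of Section IV, the agents then follow centralized training, simulate its noisy version exactly, and approach the global optimum.

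Three limitations remain. The constant in Theorem 1 is not explicit and may be very large, so our explicit complexity bounds rest on the cut condition. Theorem 5 gives no rate. Assumption 1 excludes activations with kinks, such as ReLU, in layers that are trained.

## Appendix A: Proofs of Propositions 1 and 2

*Proposition 1.* For $r\in\mathbb R$ and $S\subset\mathcal V$, let $A_{S,r}$ be the set of $x$ at which $\{i:f_i(x)>r\}=S$. Since $|a-b|=\int|\mathbf 1\{a>r\}-\mathbf 1\{b>r\}|\,dr$, we have
$$\frac1V\sum_{i,j}\|f_i-f_j\|_{\rho_j}=\int\sum_Sm_S(A_{S,r})\,dr,\qquad D(\theta)=\int\sum_S\nu_S(A_{S,r})\,dr .$$
The claim follows from $m_S\le\Gamma_{\rm cut}\nu_S$. ∎

*Proposition 2.* Since $c<C\Gamma_{\rm cut}$, there are $S$ and a Borel set $E$ with $\kappa=Cm_S(E)-c\nu_S(E)>0$. Take $f(\theta,x)=\theta\mathbf 1_E(x)$ and $\ell_i(a,y)=-Cya$. Give label $+1$ to the agents in $S$ and label $-1$ to the others.

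When (6) is summed over $i\in S$, the terms from edges inside $S$ cancel. Therefore
$$\mathbb E\sum_{i\in S}(\theta_{i,t+1}-\theta_{i,t})\ge\eta\Big(C\sum_{j\in S}\rho_j(E)-c\nu_S(E)\Big).$$
Each centralized iterate moves by $\frac{\eta C}V\big(\sum_{j\in S}\rho_j(E)-\sum_{j\notin S}\rho_j(E)\big)$ per step. Subtracting $|S|$ times this amount shows that $\mathbb E\sum_{i\in S}(\theta_{i,t}-u_{i,t})$ grows by at least $\eta\kappa$ per step. ∎

## Appendix B: Proof of Theorem 1

We use two groups of standard facts.

- The ring $\mathcal O$ of germs of real analytic functions at a point is a Noetherian local ring. If $\mathfrak m$ is its maximal ideal, Krull's intersection theorem gives $\bigcap_r(J+\mathfrak m^r)=J$ for every ideal $J$ [24].
- Sets defined from analytic functions restricted to compact balls are definable in the o-minimal structure $\mathbb R_{\rm an}$. Closures and definable images do not increase dimension. A definable family of sets of dimension at most $a$, over a base of dimension at most $b$, has total dimension at most $a+b$. A definable subset of $\mathbb R^N$ has dimension below $N$ exactly when its interior is empty, and it is then Lebesgue-null [25].

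**Lemma 2.** *Let $F$ be real analytic on $\mathbb R^k\times\mathbb R^p$, and let $W\subset\mathbb R^k$ and $X\subset\mathbb R^p$ be compact. There is $B<\infty$ with*
$$\sup_{x\in X}|F(w,x)|\le B\|F(w,\cdot)\|_\nu\quad\text{for all }w\in W$$
*in each of the following cases:*

*(a) $\nu$ is a compactly supported probability measure with a density;*

*(b) $\nu$ is uniform on $z_1,\dots,z_n$, where $n\ge k+1$ and $(z_1,\dots,z_n)\in X^n$ lies outside a null set.*

*Proof of (a).* For bounded measurable $\varphi$, put
$$a_\varphi(w)=\int\varphi(x)F(w,x)\,d\nu(x).$$
Since $\nu$ has compact support, $a_\varphi$ is analytic and may be differentiated under the integral. Fix $(w_0,x_0)$, and let $J$ be the ideal generated by all the $a_\varphi$ in the ring of germs at $(w_0,x_0)$. We show that $F\in J$.

Fix $r\ge1$. Let $\mathcal T(x)$ be the Taylor polynomial of degree $r-1$ of $F(\cdot,x)$ at $w_0$. The map $\mathcal T$ is analytic from $\mathbb R^p$ to a finite-dimensional space. Let $E$ be the subspace consisting of the integrals $\int\varphi\mathcal T\,d\nu$.

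Suppose a linear functional $l$ annihilates $E$. Then the analytic function $l\circ\mathcal T$ vanishes $\nu$-almost everywhere, hence on a set of positive Lebesgue measure, hence everywhere. It follows that $\mathcal T(x)\in E$ for every $x\in\mathbb R^p$.

Choose a basis $\int\varphi_j\mathcal T\,d\nu$ of $E$, and write
$$\mathcal T(x)=\sum_jc_j(x)\int\varphi_j\mathcal T\,d\nu .$$
The coordinates $c_j$ are analytic, and $\int\varphi_j\mathcal T\,d\nu$ is the Taylor polynomial of $a_{\varphi_j}$. Thus all $w$-derivatives of order below $r$ of $F-\sum_jc_ja_{\varphi_j}$ vanish at $w_0$, for every $x$. This function therefore lies in $\mathfrak m^r$. So $F\in J+\mathfrak m^r$ for all $r$, and $F\in J$.

Near $(w_0,x_0)$ we now have a finite representation
$$F(w,x)=\sum_ja_{\varphi_j}(w)\,b_j(w,x)\tag{17}$$
with analytic $b_j$. Since $|a_\varphi(w)|\le\|\varphi\|_\infty\|F(w,\cdot)\|_\nu$, the desired bound holds near $(w_0,x_0)$. Finitely many such neighborhoods cover $W\times X$.

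*Proof of (b).* By compactness it suffices to prove the claim for $w$ in a small closed ball $W_0$ around each $w_0\in W$.

Apply (17) with $\nu$ uniform on the unit ball, at every point of $\{w_0\}\times X$. We obtain a ball $W_0$, finitely many closed balls $X_1,\dots,X_q$ covering $X$, and one finite vector $a=(a_{\varphi_j})_j$ such that
$$F(w,x)=\langle a(w),b^{(l)}(w,x)\rangle\quad\text{on }W_0\times X_l,$$
with $b^{(l)}$ analytic near $W_0\times X_l$. We use the same vector $a$ for every $l$ by padding with zeros.

For some $B'<\infty$, all $w\in W_0$ and all $l$,
$$\sup_X|F(w,\cdot)|\le B'\|a(w)\|,\qquad\|a(w)\|\le B'\sup_{X_l}|F(w,\cdot)|.\tag{18}$$
The first bound holds because the $b^{(l)}$ are bounded. The second follows from part (a), applied to the uniform law on $X_l$ with the unit ball as the compact set.

If $a$ vanishes on $W_0$ there is nothing to prove. Otherwise let
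$$Y=\overline{\{(w,\,a(w)/\|a(w)\|):w\in W_0,\ a(w)\ne0\}}.$$
This set is compact and definable, and $\dim Y\le k$. For $y=(w,v)\in Y$, put $g_{l,y}=\langle v,b^{(l)}(w,\cdot)\rangle$. By (18) and continuity, $\sup_{X_l}|g_{l,y}|\ge1/B'$ for every $y\in Y$, including the limit points. Hence the zero set of the analytic function $g_{l,y}$ in $X_l$ has dimension at most $p-1$.

For any indices $l_1,\dots,l_n$, the set
$$\{(y,z_1,\dots,z_n):\ y\in Y,\ z_r\in X_{l_r},\ g_{l_r,y}(z_r)=0\text{ for all }r\}$$
therefore has dimension at most $k+n(p-1)<np$. Its projection to $(z_1,\dots,z_n)$ is null.

Take a list outside these finitely many null sets, and choose $l_r$ with $z_r\in X_{l_r}$. The function $y\mapsto\sum_r|g_{l_r,y}(z_r)|$ is continuous and positive on $Y$, so it is at least some $\kappa>0$. Thus $\sum_r|F(w,z_r)|\ge\kappa\|a(w)\|$ on $W_0$, and the first bound in (18) finishes the proof. ∎

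To prove Theorem 1, apply Lemma 2 on each edge to $F_i(w,x)-F_j(w',x)$. Here $k=d_i+d_j$, and $W$ is the closure of the range of $(\chi_i,\chi_j)$. Let $B$ be the largest of the resulting constants. Summing along a simple path between any two agents gives (8). Then (5) holds with the constant $VB$. ∎

## Appendix C: Proof of Lemma 1

We have
$$\Phi(\theta)-\sum_jL_j(f_j)=\frac1V\sum_{i,j}\big(L_j(f_i)-L_j(f_j)\big).$$
By Assumption 2 and (5), the right side has absolute value at most $C\Gamma D(\theta)$. This proves (9).

Let $g(\theta_t)=\mathbb E[\hat g_t\mid\mathcal F_t]$. By Assumption 1, $f_i(u_i,x)-f_i(\theta_i,x)$ differs from $\langle\nabla f_i(\theta_i,x),u_i-\theta_i\rangle$ by at most $\frac H2\|u_i-\theta_i\|^2$. Combine this with the subgradient inequalities for $\ell_i$ and for the absolute value, whose slopes are bounded by $C$ and $1$. Taking expectations gives
$$\Psi(u)\ge\Psi(\theta)+\langle g(\theta),u-\theta\rangle-\tfrac12(C+c\Delta)H\|u-\theta\|^2,\tag{19}$$
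$$\Phi(\theta)\ge\Phi(u)+\langle\nabla\Phi(u),\theta-u\rangle-\tfrac12CH\|u-\theta\|^2 .$$
Adding these inequalities and using (9),
$$\begin{aligned}\langle g(\theta)-\nabla\Phi(u),\theta-u\rangle&\ge(\Psi-\Phi)(\theta)-(\Psi-\Phi)(u)-\tfrac12KH\|\theta-u\|^2\\&\ge(c-C\Gamma)D(\theta)-2cD(u)-\tfrac12KH\|\theta-u\|^2 .\end{aligned}\tag{20}$$

Finally,
$$\theta_{t+1}-u^+=(1-\eta\lambda)(\theta_t-u)-\eta(\hat g_t-\nabla\Phi(u)),$$
and $\|\hat g_t-\nabla\Phi(u)\|^2\le VK^2G^2$. Expand the square, take the conditional expectation, and use (20) with $\frac12\le1-\eta\lambda\le1$. This gives (10). ∎

## Appendix D: Proof of Theorem 3

Constants in $O(\cdot)$ do not depend on $\eta$, on $t$, or on the auxiliary numbers $a$ and $b$. Let $\bar\theta_t=\frac1V\sum_i\theta_{i,t}$ and $\xi_t=(\theta_{i,t}-\bar\theta_t)_i$.

For $s\in[0,T]$ put $t=\lfloor s/\eta\rfloor$. Since $\nabla R$ is Lipschitz, the Euler scheme satisfies $\|u_{i,t}-u(s)\|=O(\eta)$. Theorem 2, with horizon $T+1$, then gives
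$$\mathbb E\|\theta_{i,t}-u(s)\|^2=O(\eta),\qquad\int_0^T\mathbb ED(\theta_{\lfloor s/\eta\rfloor})\,ds=O(\eta).\tag{21}$$

*Step 1: the agents are close on average over time.* Let
$$\kappa(s)=\min_{\|w\|=1}\|\langle\nabla f(u(s),\cdot),w\rangle\|_{\bar\rho}.$$
This function is continuous, and positive almost everywhere. By the triangle inequality and (5), $\|f_i-f_j\|_{\bar\rho}\le2\Gamma D(\theta)$. Taylor expansion at $u(s)$ yields
$$\kappa(s)\|\theta_{i,t}-\theta_{j,t}\|\le2\Gamma D(\theta_t)+\tfrac H2\big(\|\theta_{i,t}-u(s)\|^2+\|\theta_{j,t}-u(s)\|^2\big).$$
Use this where $\kappa(s)\ge a$, and use $\mathbb E\|\xi_t\|=O(\sqrt\eta)$ elsewhere. By (21),
$$I:=\int_0^T\mathbb E\|\xi_{\lfloor s/\eta\rfloor}\|\,ds\le O(\eta/a)+O(\sqrt\eta)\,|\{s\le T:\kappa(s)<a\}| .$$
Letting $\eta\to0$ and then $a\to0$ shows that $I=o(\sqrt\eta)$.

*Step 2: they are close at each time.* Apply (10) with $u=(\bar\theta_t,\dots,\bar\theta_t)$. Then $D(u)=0$. Also $u^+$ has equal components, so $\|\xi_{t+1}\|\le\|\theta_{t+1}-u^+\|$. Hence
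$$\mathbb E[\|\xi_{t+1}\|^2\mid\mathcal F_t]\le(1+\eta KH)\|\xi_t\|^2+O(\eta^2).$$
Iterating and applying Jensen's inequality conditionally on $\mathcal F_k$ gives
$$\mathbb E\|\xi_t\|=O\big(\mathbb E\|\xi_k\|+\sqrt{b\eta}\big)\quad\text{whenever }0\le(t-k)\eta\le b .$$
If $t\eta\le b$, take $k=0$. Otherwise average over the $\lfloor b/\eta\rfloor$ indices preceding $t$. In both cases, for $\eta\le b$, we get $\mathbb E\|\xi_t\|=O(I/b+\sqrt{b\eta})$. Since $b>0$ is arbitrary, $\max_{t\le T/\eta}\mathbb E\|\xi_t\|=o(\sqrt\eta)$.

*Step 3: their mean follows (3).* Average (6) over $i$. Since $s_{ji,t}=-s_{ij,t}$, the edge $\{i,j\}$ contributes
$$-\frac{\eta c}Vs_{ij,t}\big(\nabla f(\theta_{i,t},z_{ij,t})-\nabla f(\theta_{j,t},z_{ij,t})\big),$$
which has norm $O(\eta\|\xi_t\|)$. Each sample gradient is $\Lambda$-Lipschitz. Therefore, on every sample path,
$$\|\bar\theta_{t+1}-v_{t+1}\|\le(1+\eta\Lambda)\|\bar\theta_t-v_t\|+O(\eta\|\xi_t\|).$$
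Thus $\mathbb E\|\bar\theta_t-v_t\|=O(I)$. With Step 2 this proves (13).

For independent examples, the gradient in (3) has conditional variance at most $C^2G^2/V$. Hence
$$\mathbb E\|v_{t+1}-u_{i,t+1}\|^2\le(1+\eta\Lambda)^2\,\mathbb E\|v_t-u_{i,t}\|^2+\eta^2C^2G^2/V .$$
Unrolling this and adding (13) gives (14). ∎

## Appendix E: Proof of Theorem 4

We first check the properties of (7). Given $r$, the error $Q(a)-a$ is uniform on $[-r/2,r/2]$. A coordinate of a uniform point on the unit sphere of $\mathbb R^3$ is uniform on $[-1,1]$. So $Q(a)-a$ is distributed as a coordinate of $\mathcal N(0,\sigma^2I_3)$. Moreover,
$$\mathbb P(Q(a)\ne Q(b))\le|a-b|\,\mathbb E[1/r]=\frac{|a-b|}{\sigma\sqrt{2\pi}} .$$
For vectors $a,b\in\mathbb R^d$, a union bound over the coordinates gives
$$\mathbb P(Q_k(a)\ne Q_k(b))\le\frac{\sqrt d\,\|a-b\|}{\sigma_k\sqrt{2\pi}} .\tag{22}$$
Define $w_{k+1}=Q_k(w_k-h_k\nabla R(w_k))$. Since $Q_k$ is independent of $w_k$, this is a realization of (4).

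Condition on the history before stage $k$, and suppose that all agents hold $w_k$. Let $R^0=R-\frac\lambda2\|\cdot\|^2$. Its gradient is $\Lambda$-Lipschitz and has norm at most $CG$. The inner run has horizon $T=N_k\eta_k=1/(A\sqrt{N_k})$, so $KHT\le1$.

Let $u$ be the result of $N_k$ gradient steps of size $\eta_k$ on $R^0$ from $w_k$. By (12) and the Cauchy–Schwarz inequality,
$$\sum_i\mathbb E\|\theta_{i,N_k}-u\|\le VKGT\sqrt{e/N_k}.$$
These gradient steps stay within $TCG$ of $w_k$. Since $\Lambda\le A$ and $C\le K/2$,
$$\|(w_k-u)/T-\nabla R^0(w_k)\|\le\Lambda TCG\le\frac{KG}{2\sqrt{N_k}} .$$
Together these give
$$\sum_i\mathbb E\|\tilde g_{i,k}-\nabla R^0(w_k)\|\le\big(\sqrt e+\tfrac12\big)\frac{VKG}{\sqrt{N_k}} .$$

The map $Q_k$ is independent of the $\tilde g_{i,k}$, and $\sqrt e+\frac12<\sqrt{2\pi}$. By (22), the conditional probability that some $w_{i,k+1}$ differs from $w_{k+1}$ is at most $VKG\sqrt d\,h_k/(\sigma_k\sqrt{N_k})$. Summing over the first stage at which this happens proves (15). ∎

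## Appendix F: Proof of Theorem 5

We use three published facts. Say that $\pi$ satisfies LSI($\alpha$) if relative entropy with respect to $\pi$ is at most $1/(2\alpha)$ times relative Fisher information.

- If $\pi\propto\exp(-b-\frac a2\|\cdot\|^2)$ with $b$ bounded, then $\pi$ satisfies LSI($ae^{-(\sup b-\inf b)}$) [26].
- LSI($\alpha$) implies $W_2^2(\mu,\pi)\le\frac2\alpha\mathrm{KL}(\mu\|\pi)$ [27].
- Let $\pi\propto e^{-F}$ on $\mathbb R^n$ satisfy LSI($\alpha$), let $\nabla F$ be $\mathcal L$-Lipschitz, and let $0<h\le\alpha/(4\mathcal L^2)$. Then the laws $\mu_k$ of the chain $x_{k+1}=x_k-h\nabla F(x_k)+\mathcal N(0,2hI)$ satisfy [28, Theorem 1]
$$\mathrm{KL}(\mu_k\|\pi)\le e^{-\alpha hk}\,\mathrm{KL}(\mu_0\|\pi)+8hn\mathcal L^2/\alpha .\tag{23}$$

Let $n=\sum_id_i$ and $U=\Psi+\frac\lambda2\|\cdot\|^2$. The function $\Psi$ is bounded, and it is Lipschitz with constant $G'=\sqrt VKG$. By (9), the bracket in (16) is at most $U(\theta_t)$. Also $U=\sum_iR_i$ on the feasible set of (1), so $\min U\le p^*$.

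Let $\pi\propto e^{-U/\tau}$. Since $U$ is continuous with quadratic growth, $\int U\,d\pi\to\min U$ as $\tau\to0$. Fix $\tau$ with $\int U\,d\pi\le p^*+\varepsilon/2$. It suffices to show that
$$\limsup_{t\to\infty}\mathbb EU(\theta_t)\longrightarrow\int U\,d\pi\quad\text{as }\eta\to0 .$$
Constants below do not depend on $\eta$, $t$ or $\theta_0$.

*Smoothing.* Put $a=\eta^{1/4}$, and let $\Psi_a$ be the convolution of $\Psi$ with $\mathcal N(0,a^2I)$. Then $|\Psi_a-\Psi|\le G'a\sqrt n$, and $\nabla\Psi_a$ is $(G'/a)$-Lipschitz with norm at most $G'$. By (19), $\Psi+\frac{KH}2\|\cdot\|^2$ is convex, and convolution preserves this property.

Let $\pi_a\propto\exp(-(\Psi_a+\frac\lambda2\|\cdot\|^2)/\tau)$. It satisfies LSI($\alpha$) with $\alpha$ independent of $a$, and $d\pi_a/d\pi\to1$ uniformly as $\eta\to0$.

*Moments and entropy.* Unrolling (6) gives
$$(\mathbb E\|\theta_t\|^2)^{1/2}\le(1-\eta\lambda)^t\|\theta_0\|+G'/\lambda+\sqrt{2\tau n/\lambda}.$$
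This is $O(1)$ for all $t\ge t_0$, for some $t_0=t_0(\eta,\theta_0)\geq1$. Each such $\theta_t$ has an independent $\mathcal N(0,2\tau\eta I)$ summand, so its differential entropy is at least $\frac n2\log(4\pi e\tau\eta)$, where $\pi$ here is the numerical constant. Hence
$$\mathrm{KL}(\mathrm{law}(\theta_t)\|\pi_a)=O(\log(1/\eta))\quad\text{for }t\ge t_0 .$$

*A comparison chain.* Fix $t\ge t_0$. Start at $\theta'_t=\theta_t$ and, with the same noise as in (6), let
$$\theta'_{k+1}=(1-\eta\lambda)\theta'_k-\eta\nabla\Psi_a(\theta'_k)+\sqrt{2\tau\eta}\,\zeta_k .$$
Run this for $N=\lceil T/\eta\rceil$ steps, where $T=\frac2{\alpha\tau}\log\log(1/\eta)$. For small $\eta$, (23) applies with $h=\tau\eta$ and $\mathcal L=O(\eta^{-1/4})$. It gives
$$\mathrm{KL}(\mathrm{law}(\theta'_{t+N})\|\pi_a)=O\big(1/\log(1/\eta)+\sqrt\eta\big).$$

As in (20),
$$\langle g(\theta)-\nabla\Psi_a(\theta'),\theta-\theta'\rangle\ge-KH\|\theta-\theta'\|^2-2G'a\sqrt n .$$
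Therefore
$$\mathbb E\|\theta_{k+1}-\theta'_{k+1}\|^2\le(1+2\eta KH)\,\mathbb E\|\theta_k-\theta'_k\|^2+4\eta G'a\sqrt n+4\eta^2G'^2 .$$
After $N$ steps this yields
$$\mathbb E\|\theta_{t+N}-\theta'_{t+N}\|^2=O\big((T+1)e^{2KHT}\eta^{1/4}\big).$$
The right side tends to zero, because $e^{2KHT}$ is a fixed power of $\log(1/\eta)$.

It follows that $\sup_{t\ge t_0}W_2(\mathrm{law}(\theta_{t+N}),\pi_a)\to0$ as $\eta\to0$. The function $U$ is the sum of a Lipschitz function and a quadratic, and all second moments involved are bounded. Thus $\mathbb EU(\theta_{t+N})-\int U\,d\pi_a\to0$ uniformly in $t\ge t_0$. Since $\int U\,d\pi_a\to\int U\,d\pi$, this proves (16).

For a common architecture, $p^*=V\min R$ and every term $R(\theta_{i,t})-\min R$ is nonnegative. This gives the last two assertions. ∎
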